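# BEYOND MARGINAL SIGNAL: UNIVERSALLY CONSISTENT GREEDY TREES FROM TRANSPORT MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nearest-neighbor rules learn every distribution. Greedy decision trees can fail to, and their standard guarantees assume that single features reveal the signal. We show that a greedy tree needs no such assumption. At every node, maximize the transport margin, a score computed from one feature and the labels, with the flux across the candidate gap floored at one sample. The resulting tree is universally consistent in every dimension if and only if its minimum leaf size satisfies $k_n\to\infty$ and $k_n=n^{o(1)}$. It uses no randomization, sample splitting, lookahead, forced direction, or shape constraint. When the features have a density, the same characterization holds without the floor. The reason is that the sampling noise of the transport margin grows with the width of the cell, so long sides are eventually cut even when they show no signal. We prove a distribution-free oracle inequality and a lower bound whose exponent has the same order. In dimension $d\ge4$, the critical leaf-size exponent lies between $2^{1-d}$ and $2^{2-d}$, and the best worst-case rate for Lipschitz class probabilities is $n^{-\Theta(2^{-d})}$.

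## 1 INTRODUCTION

The $k$-nearest-neighbor rule reaches the Bayes risk for every distribution once $k\to\infty$ and $k/n\to0$ (Stone, 1977). Greedy trees are local averages too, but they have well-known counterexamples (Devroye et al., 1996, Chapter 20; Biau et al., 2008). Suppose that two features determine the label jointly while each is uninformative alone, and that a third offers a small gain at every scale. A greedy tree can spend its sample on the third and never look at the first two.

Existing theory avoids this example in two ways. One restricts the distribution, through additivity or sufficient impurity decrease (Scornet et al., 2015; Chi et al., 2022; Klusowski & Tian, 2024; Xu et al., 2026). The other changes the search, through forced cuts, random directions, shape constraints, or scores that examine several features at once (Appendix A). Neither says whether the ordinary search, which compares the classes one feature at a time and takes the best cut, can learn everything.

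Anonymous (2027) introduced the *transport margin*, which scores a threshold by how much class-to-class mass crosses it and how far that mass stays from it. They analyze a single split and leave the risk of the greedy tree open. They also note that under pure interactions every marginal criterion, theirs included, chooses its cuts by sampling noise.

This paper shows that for the transport margin this noise is useful. A counting criterion fluctuates equally on a long side of a cell and on a short one. The transport margin fluctuates in proportion to the side, and its signal is also bounded by the side. A feature that has been cut often enough therefore loses to any feature that is still long. To our knowledge, the result is the first universal consistency theorem for a tree that chooses both feature and threshold by maximizing a one-feature measure of class separation.

**Contributions.** **(1)** A necessary and sufficient condition on the leaf size for consistency in every dimension: over all distributions with a one-sample floor, and over all feature densities without it (Theorems 1 and 3). **(2)** A distribution-free oracle inequality with a polynomial rate (Theorem 2), and consistency for rank-normalized, pruned, and bagged trees. **(3)** A construction showing that the order $2^{-d}$ of both exponents is exact (Theorem 4).

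## 2 UNIVERSAL CONSISTENCY OF GREEDY SPLITTING

### 2.1 Transport-margin trees

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in[0,1]^d\times\{0,1\}$. Write $\eta(x)=P(Y=1\mid X=x)$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. A node $v$ is a box with side lengths $w_j(v)$ that contains $m=|v|$ sample points.

For a feature at a node, let $F_+$ and $F_-$ be its empirical distribution functions in classes $1$ and $0$. Fix a cap $R\in(0,\infty]$. The profile and capped transport margin of Anonymous (2027) are

$$\Phi_t(r)=\big[F_+(t-r)-F_-(t+r)\big]_++\big[F_-(t-r)-F_+(t+r)\big]_+,\qquad \mathcal M_1^R(t)=\int_0^R\Phi_t(r)\,dr. \tag{1}$$

At most one bracket is positive. A *candidate* $t$ is the midpoint of two consecutive distinct values of the feature. It is *admissible* if it leaves at least $k$ points on each side, where $1\le k\le n$ is the minimum leaf size.

**Definition 1** (Floored transport margin)**.** *For a candidate in a gap of length $g$, set*

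$$S(t)=\max\Big\{\mathcal M_1^R(t),\ \frac{\min(g/2,R)}{m}\Big\}. \tag{2}$$

The profile is constant on $[0,g/2)$, so the floor is inactive unless $|F_+(t)-F_-(t)|<1/m$. It is a continuity correction for cuts that route the two classes in equal proportions to within one sample.

The *floored TM-tree* splits every node that contains both classes and has an admissible candidate. It takes the admissible candidate with the largest $S$ over all $d$ features, breaking ties arbitrarily. The *plain TM-tree* uses $\mathcal M_1^R$ instead. In both, $\hat\eta_n(x)$ is the proportion of class $1$ in the leaf of $x$.

### 2.2 Risk guarantees

A rule is *consistent* if $\|\hat\eta_n-\eta\|\to0$ in probability, and *universally consistent* if this holds for every distribution. The excess classification risk of the majority vote is at most $2\|\hat\eta_n-\eta\|$, so a consistent rule reaches the Bayes risk.

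**Theorem 1** (Universal consistency)**.** *The floored TM-tree with minimum leaf size $k_n$ is universally consistent in every dimension if and only if*

$$k_n\to\infty\qquad\text{and}\qquad \frac{\log k_n}{\log n}\to0 .$$

*In a given dimension $d$, it suffices that $k_n\to\infty$ and $k_n\le n^\alpha$ for some $\alpha<2^{1-d}$. Under either sufficient condition the convergence is almost sure.*

The features may be discrete, dependent, or singular, and the labels may be noiseless. The finite-sample form compares the tree with any Lipschitz function. Lipschitz constants refer to the $\ell_\infty$ metric.

**Theorem 2** (Distribution-free oracle inequality)**.** *Let $\alpha<2^{1-d}$, $k\le n^\alpha$, and $n\ge n_0(d,\alpha,R)$. For every distribution and every Lipschitz $f:[0,1]^d\to[0,1]$, with probability at least $1-3n^{-2}$ the floored TM-tree satisfies*

$$\|\hat\eta_n-\eta\|^2\le\|f-\eta\|^2+2(1+\operatorname{Lip}f)\Big(\frac{k}{n^{2^{1-d}}}\Big)^{1/18}+C\sqrt{\frac{\log(2dk)}{k}}, \tag{3}$$

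*where $C$ is absolute. For Lipschitz $\eta$ and $k=\lfloor n^{2^{1-d}/10}\rfloor$, the bound is $O\big(n^{-2^{-d}/10}\sqrt{\log n}\big)$, uniformly over the law of $X$.*

**Theorem 3** (Densities need no floor)**.** *Theorem 1 holds for the plain TM-tree over the class of all distributions for which $X$ has a Lebesgue density.*

The density need not be bounded above or below.

### 2.3 Why greedy cuts localize

Three lemmas carry the argument. The first says that a high score requires both children to be wide or well populated.

**Lemma 1** (Width bound)**.** *Suppose a node has $m$ points and both class proportions are at least $\varepsilon$. If a candidate on feature $j$ creates a child $u$, then $S(t)\le |u|\,w_j(u)/(\varepsilon m)$.*

The second says that a feature whose values are spread out always offers a score of order $1/m$. Set $L=\log_2(4n)$ and $Q=\lceil8dL\rceil$.

**Lemma 2** (Sampling noise creates margin)**.** *Fix $0<\lambda\le R$ and $0<\varepsilon\le1/2$. For every distribution, with probability at least $1-n^{-2}$, the following holds for all boxes and features simultaneously. Suppose the box has $m$ points, both class proportions are at least $\varepsilon$, and the feature takes values $z_0<\dots<z_Q$ there with consecutive differences at least $\lambda$. Then some candidate $t\in(z_0,z_Q)$ has*

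$$\mathcal M_1^R(t)\ge\frac{\lambda\varepsilon^2}{408\,L\,m}.$$

If the values instead form a few distant clusters, the floor supplies the same bound. The factor $1/m$ then cancels against Lemma 1. As long as some feature remains long, every child satisfies $|u|\,w_j(u)\ge\beta$ for a $\beta$ that does not depend on the node. This property alone makes most cells small.

**Lemma 3** (Localization)**.** *Let $\beta,\varepsilon\in(0,1]$ and $K,\Lambda\ge1$. Consider any axis-aligned tree on $n$ points of $[0,1]^d$ in which every node $u$ created by a cut on feature $j$ has $|u|\,w_j(u)\ge\beta$. Suppose*

$$n>\Big(\frac{2\Lambda K}{\beta\varepsilon}\Big)^{2^{d-1}}.$$

*Then the leaves that have at most $K$ points and a side of length at least $\varepsilon$ contain at most a fraction $\big(1+d\log_2(n/\beta)\big)/\Lambda$ of the points.*

**Where $2^{-d}$ comes from.** On roughly uniform data, one feature can keep winning until its side is about $1/m$, which happens at $m\approx n^{1/2}$. A second can then win until $m\approx n^{1/4}$, and so on. Each feature can halve the exponent of the remaining sample, and Lemma 3 shows that it cannot do more. Proofs are in Appendix B.

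### 2.4 Ranks, pruning, and forests

**Corollary 1** (Standard variants)**.** *Use the floored score, and let $k_n\le n^\alpha$ with $\alpha<2^{1-d}$.*

*(a) If $k_n\to\infty$ and each feature is normalized by its empirical distribution function, the tree is almost surely consistent for every distribution on $\mathbb R^d\times\{0,1\}$. The plain score suffices when $X$ has a density.*

*(b) Prune the tree to the subtree minimizing mean squared training error plus $(\log n)/n$ per leaf. The result is almost surely consistent for every distribution, even if $k_n=1$.*

*(c) If $k_n\to\infty$, the average of any number of trees grown on bootstrap samples is universally consistent.*

## 3 SHARPNESS

Stone's condition $k_n=o(n)$ is not enough for these trees, because the repeated halving of the exponent can really occur.

**Theorem 4** (Lower bound)**.** *Let $d\ge4$ and $2^{2-d}<\alpha<1$, and let $(k_n)$ be any sequence of leaf sizes. There are a constant $c>0$ and a single distribution, with a feature density and $\operatorname{Lip}\eta\le4$, such that both the plain and the floored TM-tree satisfy*

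$$\|\hat\eta_n-\eta\|^2\ge c\,n^{-4\alpha}$$

*with probability tending to one along a subsequence. If $k_n\ge n^\alpha$ infinitely often, the right side can be replaced by $c$.*

For $k_n=\lceil n^\alpha\rceil$, the critical exponent is therefore determined to within a factor of two. The best exponent of the worst-case Lipschitz rate lies between $2^{-d}/10$ and $16\cdot2^{-d}$.

The construction, in Appendix C, hides $\eta$ in an interaction of two features and uses the other $d-2$ as decoys. Each decoy is exactly uniform in both classes until the previous one is exhausted.

## 4 LIMITATIONS

We do not know whether the floor can be removed for distributions without a density. The factor of two in the critical exponent also remains open, and Theorem 4 concerns features without rank normalization. The guarantees require samples doubly exponential in $d$, so they do not speak to high-dimensional benchmarks. Theorem 4 shows that the slow rate belongs to the algorithm, which is far from minimax for large $d$. We treat binary labels, clean risk, and forests that examine every feature at every node.

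## 5 CONCLUSION

A tree can choose every cut greedily from one-dimensional marginals and still learn every distribution. What it needs is a score whose signal and noise both scale with the cell. The transport margin has this property, and it yields a Stone-type theorem with an exact condition on the leaf size. Natural next questions are feature subsampling, regression, and the robust risk of the whole tree.

## A RELATED WORK

**Greedy trees under assumptions.** CART (Breiman et al., 1984) is consistent for additive models (Scornet et al., 2015), including under arbitrary feature distributions (Klusowski & Tian, 2024). Sufficient impurity decrease gives global and pointwise rates (Chi et al., 2022; Xu et al., 2026). Those rates can be much faster than (3), but their assumptions exclude pure interactions. Tan et al. (2024) prove exponential sample lower bounds for such interactions on binary features, for a broad class of marginal criteria.

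**Consistency by design.** Cells can be made to shrink by forced quantile cuts (Gordon & Olshen, 1978), by rotating or random directions (Devroye et al., 1996; Biau & Devroye, 2013; Wager & Athey, 2018), or by shape constraints (Bettinger et al., 2025). Greedy quantization shrinks cells without using labels (Nobel, 1997). Devroye et al. (1996, Chapter 20) give a consistent greedy rule that searches over whole rectangles. Blanc et al. (2020) use a higher-order criterion on Boolean features, and Zheng et al. (2023) obtain the rate $n^{-1/(d+2)}$ with a grid-based algorithm.

**Noise-driven cuts and tools.** For CART, noise produces end cuts and can destroy pointwise accuracy (Cattaneo et al., 2022). Lemma 2 combines the classical ghost sample with the Littlewood–Offord inequality of Erdős (1945). Lemma 3 uses the likelihood-ratio martingale of two measures on nested partitions. Lemma 4 below is standard, in the manner of Lugosi & Nobel (1996). Distracting a greedy tree with structure at infinitely many scales goes back to the counterexamples of Devroye et al. (1996) and Biau et al. (2008).

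## B PROOFS

Write $\operatorname{Err}(f)=E(Y-f(X))^2$, and write $\operatorname{Err}_n(f)$ for its empirical version. Then $\operatorname{Err}(f)-\operatorname{Err}(\eta)=\|f-\eta\|^2$. A tree is identified with its leaf proportions, and refining it cannot increase $\operatorname{Err}_n$.

Each bracket of (1) equals the fraction of one class at distance at least $r$ to the left of $t$, plus the fraction of the other class at distance more than $r$ to the right, minus one. This gives a *scaling rule*. If a change of threshold or coordinates keeps every point on its side and multiplies its distance to the threshold by at least $\theta\le1$, then it multiplies $\mathcal M_1^R$ by at least $\theta$.

**Lemma 1 (width bound).** Put $w=w_j(u)$. If $u$ is the left child, each bracket is at most one of $F_\pm(t-r)$. These are at most $|u|/(\varepsilon m)$ and vanish for $r>w$. For the right child, use $1-F_\pm(t+r)$. Since only one bracket is positive, integration gives the bound for $\mathcal M_1^R$. The floor obeys it because $g/2\le w$. □

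**Lemma 2 (sampling noise creates margin).** *Coins.* Draw a pool of $2n$ independent labeled points, and take the training sample to be a uniformly random $n$-subset. Condition on the pool. The membership indicators $\sigma_i$ are independent fair coins conditioned on $\sum\sigma_i=n$, an event of probability at least $1/(2n+1)$. We may therefore use independent coins and multiply the failure probability by $2n+1$.

*Probes.* Fix four things: a nonempty set $A$ of pool points cut out by a box, a feature $j$, a fraction $\rho\in[\varepsilon,1-\varepsilon]$ with denominator at most $n$, and a value $y_1$. Here a *value* is the $j$th coordinate of a point of $A$, counted with multiplicity. Let $y_{b+1}$ be the least value that is at least $y_b+\lambda$, and suppose that $y_1,\dots,y_{Q+1}$ exist.

Fix $b\le Q$. For $t\in[y_b,y_b+\lambda)$, the number of values in $[y_b,t]$ is nondecreasing and lies in $[1,2n]$. So there are a power of two $N_b$ and an open interval of length at least $\lambda/L$ on which this number lies in $[N_b,2N_b)$. That interval contains fewer than $N_b$ values.

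Put $h_b=\varepsilon\sqrt{N_b}/16$. Divide the interval into $\lceil N_b/h_b\rceil\le17\sqrt{N_b}/\varepsilon$ equal open parts. One part contains at most $h_b$ values. Let $r_b$ be a third of its length, and let $t_b$ be a point of its middle third that is not a value. Then

$$r_b\le R,\qquad h_br_b\ge\frac{\lambda\varepsilon^2}{816L}. \tag{4}$$

None of these choices depends on the coins.

*Anti-concentration.* Define

$$D_b=\sum_{i\in A:\ X_{ij}\le t_b}\sigma_i(Y_i-\rho).$$

The coins at values below $y_b$ determine $D_1,\dots,D_{b-1}$. Given those coins, $D_b$ still contains at least $N_b$ independent terms, with coefficients of modulus at least $\varepsilon$. By Erdős (1945), a sum of $N$ such terms falls in a given half-open interval of length $\varepsilon$ with probability at most

$$2^{-N}\binom N{\lfloor N/2\rfloor}\le\min\{1/2,N^{-1/2}\}.$$

The interval $(-2h_b,2h_b)$ is covered by $\lceil\sqrt{N_b}/4\rceil$ such intervals. Treating $N_b\le16$ and $N_b>16$ separately, the conditional probability of $|D_b|<2h_b$ is at most $1/2$. Hence some $b\le Q$ has $|D_b|\ge2h_b$, except with probability $2^{-Q}$. A union bound over $A,j,\rho,y_1$ gives total failure probability at most

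$$(2n+1)\cdot(2n)^{2d}\cdot d\cdot n^2\cdot2n\cdot2^{-Q}\le(4n)^{2d+4-8d}\le n^{-2}.$$

*From discrepancy to margin.* Take a box as in the statement. Let $A$ be its pool points, $\rho$ its training proportion of class $1$, and $y_1=z_0$. By induction, $y_{b+1}$ exists and is at most $z_b$, so every probe $t_b$ lies in $(z_0,z_Q)$. Choose $b$ with $|D_b|\ge2h_b$. We have

$$D_b=m\rho(1-\rho)\big(F_+(t_b)-F_-(t_b)\big).$$

For $r<r_b$, at most $h_b$ points lie within distance $r$ of $t_b$. Therefore $m\rho(1-\rho)\Phi_{t_b}(r)\ge|D_b|-h_b\ge h_b$, and $\mathcal M_1^R(t_b)\ge4h_br_b/m$.

Move $t_b$ to the midpoint of the training gap that contains it. Every point keeps at least half of its distance to the threshold. The scaling rule and (4) finish the proof. □

**Lemma 3 (localization).** Let $v_0\supset\dots\supset v_e$ be the path of a uniformly random sample point. A child $u$ of $v$ is entered with probability $|u|/|v|$. Hence

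$$W_s=\operatorname{vol}(v_s)/|v_s|,$$

stopped at the leaf, is a positive martingale. All sides are at least $\beta/n$, so $n\min_sW_s\in[(\beta/n)^d,1]$.

For an integer $0\le i\le d\log_2(n/\beta)$, consider the event that $nW_s\le2^{-i}$ for some $s$ and $nW_e\ge\Lambda2^{-i}$. Optional stopping and Markov's inequality bound its probability by $1/\Lambda$. Outside all these events, $W_e\le2\Lambda\min_sW_s$. It remains to show that such a path cannot end in a leaf with $|v_e|\le K$ and a side of length at least $\varepsilon$.

Suppose it does. Then

$$|v_s|\le2\Lambda K\,\frac{\operatorname{vol}(v_s)}{\operatorname{vol}(v_e)}\qquad\text{for every }s. \tag{5}$$

Number the features in the order of their last cuts on this path, with uncut features first. Set

$$x_j=\frac1{w_j(v_e)},\qquad P_j=\frac{2\Lambda K}{\beta}\prod_{l\ge j}x_l .$$

Let the last cut on feature $j$ create $v_s$. Sides $1,\dots,j$ do not change afterwards, so the hypothesis and (5) give $x_j\le|v_s|/\beta\le P_{j+1}$. An uncut feature also has $x_j=1\le P_{j+1}$.

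Thus $P_j\le P_{j+1}^2$ for every $j$, and $P_j\le P_{j+1}/\varepsilon$ for the long side. It follows that $P_1\le(P_{d+1}/\varepsilon)^{2^{d-1}}$. But (5) at $s=0$ gives $n\le P_1$, contradicting the assumption on $n$. □

For the rest of this appendix, when $k\le n^\alpha$ with $\alpha<2^{1-d}$, set

$$\varepsilon=\big(k\,n^{-2^{1-d}}\big)^{1/18},\quad\lambda=\varepsilon^2/Q,\quad\beta=\varepsilon^6,\quad K=k\varepsilon^{-8},\quad\Lambda=\varepsilon^{-2}.$$

Then $n^{-1/18}\le\varepsilon\le n^{-(2^{1-d}-\alpha)/18}$. For $n\ge n_0(d,\alpha,R)$ we therefore have $\varepsilon\le\min\{R,1/(408LQ)\}$.

**Proposition 1** (A small subtree fits every Lipschitz function)**.** *On the event of Lemma 2, the floored tree has a rooted subtree $T_0$ with at most $10\sqrt d\,\varepsilon n$ internal nodes such that, for every Lipschitz $f:[0,1]^d\to[0,1]$,*

$$\operatorname{Err}_n(T_0)\le\operatorname{Err}_n(f)+2(1+\operatorname{Lip}f)\,\varepsilon .$$

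*Proof.* In a node with more than $K$ points, the *core* of a feature is the interval from its $k$th smallest to its $k$th largest value. Candidates inside a core are admissible. Call a node *open* if it has more than $K$ points, both class proportions are at least $\varepsilon$, and some core has length at least $\varepsilon$. Every open node is split. Let $T_0$ stop at the first node on each path that is not open.

*Scores.* Take a long core of an open node with $m$ points. If it contains $Q+1$ values that are $\lambda$-separated, Lemma 2 gives an admissible score of at least $\lambda\varepsilon^2/(408Lm)$. Otherwise its values are covered by $Q$ intervals of length $\lambda$. It then contains a gap of length at least $(\varepsilon-Q\lambda)/Q\ge\lambda$, and the floor gives an admissible score of at least $\lambda/(2m)$.

The chosen cut scores at least as much. By Lemma 1, each child $u$ of that cut, on whichever feature $j$ it is made, satisfies

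$$|u|\,w_j(u)\ge\frac{\varepsilon^5}{408LQ}\ge\beta. \tag{6}$$

*Fit.* Since $2\Lambda K/(\beta\varepsilon)=2k\varepsilon^{-17}<n^{2^{1-d}}$, Lemma 3 applies to $T_0$. Its exceptional leaves contain at most $Q\varepsilon^2n\le\varepsilon n$ points, each with loss at most one. Every other leaf $v$ of $T_0$ is of one of three kinds:

1. One class proportion is below $\varepsilon$.
2. The leaf has at most $K$ points and all sides are shorter than $\varepsilon$.
3. The leaf has more than $K$ points and all cores are shorter than $\varepsilon$.

In the first case a constant prediction has total loss at most $\varepsilon|v|$. In the other two, all but at most $\varepsilon|v|$ points lie in a cube of side $\varepsilon$, since at most $2dk\le\varepsilon K$ points fall outside the cores. Predicting the value of $f$ at a point of that cube exceeds the total loss of $f$ on $v$ by at most $(2\operatorname{Lip}f+1)\varepsilon|v|$. The leaf proportion is the best constant, so summing gives the inequality.

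*Size.* Let $M=2^iK$ with $i\ge1$. The internal nodes with sizes in $(M/2,M]$ form at most $2n/M$ chains. Along a chain of $N$ nodes, $N-1$ children branch off. Their sizes sum to at most $M$. Their widths in the cut directions sum to at most $d$, because each is removed from a side of the remaining box. By (6) and Cauchy–Schwarz, $(N-1)\sqrt\beta\le\sqrt{dM}$. The number of internal nodes is therefore at most

$$\sum_{i\ge1}4n\sqrt{\frac d{\beta2^iK}}\le10\sqrt d\,\varepsilon n.\qquad\square$$

**Lemma 4** (Uniform deviation)**.** *For $1\le N\le n$, with probability at least $1-n^{-2}$, every $[0,1]$-valued function $f$ that is constant on the leaves of an axis-aligned tree with at most $N$ leaves satisfies*

$$|\operatorname{Err}_n(f)-\operatorname{Err}(f)|\le C\sqrt{\frac Nn\log\frac{2dn}N}.$$

*Proof.* Allow empty leaves, so that there are exactly $N$. The shape, the split features, and the leaf sizes determine the partition of the sample. There are thus at most $(4d)^N(2en/N)^N$ partitions. Rounding the leaf values to multiples of $N/n$ leaves at most $(2n/N)^N$ choices and changes each loss by at most $2N/n$. Symmetrization and the maximal inequality for a finite class bound the expected supremum as claimed. The bounded-differences inequality adds $O(\sqrt{\log n/n})$, which is of no larger order. □

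**Theorem 2 (oracle inequality).** The tree refines $T_0$ and has at most $\lfloor n/k\rfloor$ leaves. Combine Proposition 1, Lemma 4, and Hoeffding's inequality for the fixed function $f$. Subtracting $\operatorname{Err}(\eta)$ gives (3). □

**Theorem 1 (universal consistency).** Under either sufficient condition, (3) and Borel–Cantelli give $\limsup\|\hat\eta_n-\eta\|\le\|f-\eta\|$ almost surely, for each Lipschitz $f$ with values in $[0,1]$. Such functions approximate $\eta$ in $L^2(P_X)$ for every $P_X$.

For necessity, suppose first that $k_n$ equals a constant $k$ infinitely often. Let $X$ be uniform and $\eta\equiv1/\sqrt2$. For those $n$, every leaf is pure or has fewer than $2k$ points. So $\hat\eta_n$ takes values in a fixed finite set of rationals and cannot converge to $\eta$.

If instead $\log k_n/\log n\not\to0$, then $k_n\ge n^\alpha$ infinitely often for some $\alpha\in(0,1)$. Apply Theorem 4 in a dimension $d\ge4$ with $2^{2-d}<\alpha$. □

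**Theorem 3 (densities need no floor).** Both counterexamples above have densities and apply to the plain tree. For sufficiency, the floor was used only at open nodes whose chosen long core has its values covered by $Q$ intervals of length $\lambda$. Stop $T_0$ at these *clustered* nodes as well. The proof of Proposition 1 then holds with one extra error term, the fraction of points in clustered leaves.

There are at most $n/K$ such leaves. In each leaf $v$, all but $2k$ points lie in $Q$ slabs of $v$ of thickness at most $\lambda$. The corresponding side is at least $\varepsilon$, so these slabs have total volume at most $(Q\lambda/\varepsilon)\operatorname{vol}(v)=\varepsilon\operatorname{vol}(v)$. Their union $E_n$ over all clustered leaves has volume at most $\varepsilon$. Absolute continuity gives $P_X(E_n)\to0$.

The set $E_n$ is a union of at most $M=\lceil Q\varepsilon^8n\rceil$ boxes. Such unions cut out at most $(n+1)^{2dM}=e^{o(n)}$ subsets of any $n$ points. By the Vapnik–Chervonenkis inequality, the empirical mass of $E_n$ also tends to zero almost surely. The remaining points of clustered leaves form a fraction at most $2k/K\to0$. □

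**Corollary 1 (standard variants).** (a) Let $\psi_n$ be the training normalization, and let $\psi'$ be the same map computed from the pool of Lemma 2. Given the pool, $\psi'$ is fixed, so that lemma holds in $\psi'$-coordinates.

For two training values $x<x'$ of a feature, let $G$ and $G'$ count the training and pool points in $(x,x']$. Then $1\le G\le G'$. With probability at least $1-n^{-2}$, Hoeffding's inequality and a union bound give $G\ge G'/4$ whenever $G'\ge C_dL$, for a constant $C_d\ge4$. The ratio $2G/G'$ of $\psi_n$-distance to $\psi'$-distance thus always lies in $[2/(C_dL),2]$. The same holds for distances to candidates, each of which is an average of two distances between training values.

Apply Lemma 2 with $\lambda/2$ in $\psi'$-coordinates, and then use the scaling rule. This gives its conclusion in $\psi_n$-coordinates with $408L$ replaced by $408C_dL^2$. For large $n$, (6) still holds, and the rest of Proposition 1 is deterministic. The tree therefore competes with every $f\circ\psi_n$.

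Let $F$ apply the population marginal distribution functions coordinatewise. Almost surely $\|\psi_n-F\|_\infty=O(\sqrt{\log n/n})$. Since $F(X)$ determines $X$ almost surely, the functions $f\circ F$ approximate $\eta$. Lemma 4 holds unchanged on $\mathbb R^d$, and consistency follows.

If $X$ has a density, so does $F(X)$. Since $\|\psi_n-F\|_\infty=o(\lambda)$, in $F$-coordinates the slabs have thickness at most $2\lambda$ and the long sides have length at least $\varepsilon/2$. The proof of Theorem 3 applies with volume $4\varepsilon$.

(b) Comparison with the root shows that the pruned tree has $O(n/\log n)$ leaves, so its deviation in Lemma 4 vanishes. Comparison with $T_0$ bounds its training error by $\operatorname{Err}_n(T_0)+O(\sqrt d\,\varepsilon\log n)$. Conclude as in Theorem 1.

(c) Given the data, a bootstrap sample is independent and identically distributed from the empirical distribution. Theorem 2 for that distribution shows that each tree has $\operatorname{Err}_n$ at most $\operatorname{Err}_n(f)+o(1)$, with probability tending to one. Lemma 4 transfers this to $\operatorname{Err}$. The losses are bounded, so the expected excess risk of each tree vanishes. Jensen's inequality passes this to the average. □

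## C THE LOWER-BOUND CONSTRUCTION

This appendix proves Theorem 4. If $k_n/n\not\to0$, the number of leaves is bounded along a subsequence, and uniform $X$ with $\eta(x)=x_1$ gives a constant error. So assume $k_n=o(n)$. Let $\mathcal N=\{n:k_n\ge n^\alpha\}$ if that set is infinite, and let $\mathcal N$ be its complement otherwise. Put $\bar k_n=\max(k_n,n^\alpha)$.

**Parameters.** Let $b=d-2$ and $\theta_i=2^{-i}/(1-2^{-b})$ for $1\le i\le b$. Then

$$\sum_{i\le b}\theta_i=1,\qquad(\theta_1+\dots+\theta_i)+\theta_i=\frac1{1-2^{-b}}. \tag{7}$$

Since $\alpha>2^{-b}$, we can fix $\delta\in(0,\theta_b)$ with

$$c_0=1-\frac{1-\alpha}{1-2^{-b}}-6\delta>0 .$$

For *levels* $l\ge l_0$, set $\varphi_l=2^{-\delta l}$, $\gamma_l=\varphi_l^2$, and $a_l=\varphi_l^3$. The integer $l_0$ is large in terms of $\delta$ and $R$. In particular, $\gamma_{l_0}\le R$ and $2^{-2\delta}+64\varphi_{l_0}<1$.

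**Schedule.** Levels are grouped into consecutive *stages*. Each stage is built for one sample size $n\in\mathcal N$. Put $J=\log_2(n/\bar k_n)$, so that $J\to\infty$ and $J\le(1-\alpha)\log_2n$. The stage consists of $b$ *runs*. Run $i$ has *active feature* $i$, and consists of $\lceil\theta_iJ\rceil$ *halving* levels followed by one *closing* level. Consecutive runs have different active features because $b\ge2$.

Constants implied by $\gtrsim$ may depend on earlier stages, but not on $n$ or on later stages. We choose each $n$ so large that all $o(1)$ terms and failure probabilities below vanish along the stages.

**One-dimensional laws.** Let $p_l=1/2$ at halving levels and $p_l=\varphi_l$ at closing levels. Level $l$ divides $[0,1]$ into a closed left piece of length $(1-p_l)(1-\gamma_l)$, a gap of length $\gamma_l$, and a closed right piece.

For $h=\pm1$, the law $\nu_l^h$ gives the right piece mass $p_l+ha_l$ and the left piece the rest. Within each piece, it is an affine copy of $\nu_{l+1}^h$ if $l$ is halving, and uniform if $l$ is closing.

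The ratio of mass to length of each piece is $1+O(\varphi_l^2)$. For large $l_0$, every product of such ratios over distinct levels from $l$ onward lies in $[0.9,\,1+\varphi_l/2]\subset[0.9,1.1]$. In particular, so does the density of $\nu_l^h$ on its support. We need two further properties.

*(P1) The distribution functions of $\nu_l^{+1}$ and $\nu_l^{-1}$ differ by exactly $2a_l$ on the level-$l$ gap, and by at most $4a_l$ everywhere.*

The first claim is immediate. The largest difference $\Delta_l$ equals $2a_l$ at a closing level and satisfies $\Delta_l\le2a_l+\Delta_{l+1}/2$ at a halving level. Backward induction gives the second claim.

*(P2) For a support point $z$ and $0<s\le1$, we have $\nu_l^h([z-s,z+s])\ge s/4$.*

The point $z$ lies in nested intervals that start at $[0,1]$ and end at an interval $I$ divided at the closing level. Each is at least a third as long as the previous one. If $s\ge|I|$, one of them has length in $[s/3,s]$, and hence mass at least $0.3s$.

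If $s<|I|$, then $[z-s,z+s]$ covers either a length $s$ of the piece of $I$ containing $z$, or that whole piece. The piece is longer than the gap of $I$, and $[z-s,z+s]\cap I$ has length at least $s$. In both cases the interval covers support of length at least $s/2$, which proves (P2).

**The decoy features.** Let $H=\pm1$ be a fair sign. Given $H=h$, generate $Z\in[0,1]^b$ as follows. Start with the unit box at level $l_0$. At level $l$, divide the active side as above and choose a piece with the stated masses. Continue to level $l+1$, unless $l$ is closing and the right piece was chosen.

In that case stop, and draw $Z$ in the current box with independent coordinates. All are uniform except the active feature of level $l+1$, which has the rescaled law

$$\chi_l^h=\frac{\operatorname{Unif}[0,1]-(1-\varphi_l-ha_l)\,\nu_{l+1}^h}{\varphi_l+ha_l}. \tag{8}$$

The upper density bound makes $\chi_l^h$ a probability law. If the process never stops, its boxes shrink to a point, which is $Z$. A *level-$l$ box* is a box that the process can occupy at the start of level $l$.

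*(P3) Given $H=h$ and that $Z$ lies in a level-$l$ box, the rescaled active feature has law $\nu_l^h$, and every other rescaled coordinate is uniform.*

The statement passes from level $l+1$ to level $l$. At a halving level this is the definition of $\nu_l^h$. At a closing level, (8) makes the mixture in the next active feature uniform. Now truncate the process at a distant level by drawing from the product of the claimed marginals. Backward induction proves (P3) for the truncated process. Letting the truncation level grow proves it for $Z$.

Every level-$l$ box $B$ satisfies

$$0.9\operatorname{vol}(B)\le P(Z\in B\mid H)\le1.1\operatorname{vol}(B).$$

Let $\Gamma$ be the set of points that lie in a box of every level. Since $\sum_l(\gamma_l+\varphi_l)$ is small, $\operatorname{vol}(\Gamma)\ge0.9$. Passing to the limit over descendants gives the same inequalities for the sets $B\cap\Gamma$. These sets form refining partitions that generate the Borel sets of $\Gamma$. So on $\Gamma$ both conditional laws have densities in $[0.9,1.1]$. Off $\Gamma$ they are countable mixtures of laws with densities. Thus $Z$ has a density, and

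$$P(Z\in\Gamma)\ge0.81,\qquad P(H=1\mid Z)\in[0.45,0.55]\ \text{ on }\Gamma. \tag{9}$$

**The hidden features and the label.** Let $U$ be uniform on $[0,1]$ and $\xi$ uniform on $[0,1/4]$, independent of each other and of $(Z,H)$. Set

$$V=U+\xi+\tfrac14(1+H)\pmod1,\qquad X=(Z,U,V).$$

Then $X$ has a density. The pair $(U,V)$ determines $H$, while each of $U$ and $V$ alone is uniform and independent of $(Z,H)$. Let $\eta=1/\sqrt2$ where $H=1$ and $\eta=1-1/\sqrt2$ where $H=-1$. Periodic linear interpolation in $V-U$ extends $\eta$ with Lipschitz constant below $4$.

In $B\times[0,1]^2$, each class-conditional law is a mixture of the two laws given $H$. With $\pi=P(H=1\mid Z\in B)\in[0.45,0.55]$, the mixing weights differ by

$$\kappa=\frac{\pi(1-\pi)(\sqrt2-1)}{\operatorname{Var}(Y\mid Z\in B)}\in[1/3,1].$$

By (P3), every feature except the active one is exactly uniform in both classes.

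**Concentration.** Fix a stage and its sample size $n$. Let $B$ be a level-$l$ box from this or an earlier stage, with active side $w$ and probability $P(B)$. In run $i$ of this stage,

$$P(B)\gtrsim2^{-(\theta_1+\dots+\theta_i)J},\qquad w\gtrsim2^{-\theta_iJ},\qquad\varphi_l\gtrsim2^{-\delta J}.$$

By (7), $nP(B)\,w\,\varphi_l^6\gtrsim n^{c_0}$. In earlier stages the same product is $\gtrsim n$.

There are at most $n^2$ such boxes for large $n$. The Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities give the following with probability tending to one. The counts of all these boxes and of their two pieces are $1+o(1)$ times their means. In each $B$, every empirical class-conditional distribution function is uniformly within

$$e=C\sqrt{\frac{\log n}{nP(B)}}$$

of its population version. Uniformly over the boxes, $e^2=o(w\varphi_l^6)$. Hence $e=o(a_l)$ and $e^2=o(a_l\gamma_lw)$.

**The designed cut wins.** Consider a node containing exactly the sample points with $Z\in B$. The *designed* candidate separates the two pieces of the active side. By (P1), its score is at least

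$$(2\kappa a_l-2e)\,\frac{\gamma_lw}2=\kappa a_l\gamma_lw\,(1-o(1)).$$

Any other candidate on the active feature lies inside one piece. In rescaled units it is within $\gamma_{l+1}/4$ of the support. At rescaled radius $\gamma_{l+1}/4+s$ with $0<s\le1$, (P1) and (P2) bound the expression in each bracket by $4\kappa a_l+2e-s/4$. At every radius it is at most $4\kappa a_l+2e$. The transport margin of that candidate is therefore at most

$$w\,(4\kappa a_l+2e)\Big(\frac{\gamma_{l+1}}4+16a_l+8e\Big)=\kappa a_l\gamma_lw\,\big(2^{-2\delta}+64\varphi_l+o(1)\big).$$

On every other feature both classes are uniform. At rescaled radius $s$ the profile is at most $[2e-s]_+$, so the margin is at most $2e^2$. All floors are $O(1/(nP(B)))=O(e^2)$. The designed candidate thus has strictly the largest score in both versions of the tree.

By (P2), there are sample points within $9ew=o(\gamma_lw)$ of both ends of the population gap. The designed threshold therefore lies in that gap, and it routes test points as the construction does.

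**The designed cut is admissible.** Suppose the node has at least $3\bar k_n$ points. At a halving level, each piece receives more than a third of them. At a closing level before the last one of the stage, the smaller piece has expected count $\gtrsim\bar k_n2^{(\theta_b-\delta)J}$, so it holds more than $\bar k_n$ points. The last closing level cannot occur, since there $nP(B)\le1.1\,n2^{-J}=1.1\,\bar k_n$.

By induction from the root, the tree makes the designed cuts until the node has fewer than $3\bar k_n$ points. Every test point with $Z\in\Gamma$ reaches such a node, and neither $U$ nor $V$ has been cut on the way.

**The error.** Suppose first that $k_n\ge n^\alpha$ on $\mathcal N$. A node with fewer than $3k_n$ points is cut at most once more. On that node, $\hat\eta_n$ is a function of $(Z,U)$ or of $(Z,V)$. By (9) and the independence of each hidden feature from $(Z,H)$,

$$\|\hat\eta_n-\eta\|^2\ge0.81\cdot0.45\cdot0.55\cdot(\sqrt2-1)^2>\tfrac1{30}.$$

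Otherwise $\bar k_n=n^\alpha$. For $Z\in\Gamma$, the prediction is then a fraction $p/q\in[0,1]$ with $q<3n^\alpha$. Since $|2p^2-q^2|\ge1$, we have $|p/q-1/\sqrt2|\ge1/(4q^2)$. Replacing $p$ by $q-p$ gives the same bound for $1-1/\sqrt2$. Hence

$$\|\hat\eta_n-\eta\|^2\ge\frac{0.81}{(36\,n^{2\alpha})^2}=\frac{n^{-4\alpha}}{1600}.\qquad\square$$
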